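\documentclass[a4paper,11pt]{article}

\usepackage[hmargin=1.4in,vmargin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,microtype}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Alg}{\mathsf{A}}
\newcommand{\Blg}{\mathsf{B}}
\newcommand{\Gr}{\mathcal{G}}
\newcommand{\Hr}{\mathcal{H}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\PO}{\textsf{PO}}
\newcommand{\OI}{\textsf{OI}}
\newcommand{\ID}{\textsf{ID}}

\setlist[itemize]{label=--}
\setlist[enumerate]{label=(\alph*)}

\begin{document}

\begin{center}
    {\Large\bfseries Local Approximation and Cyclic Lifts}

    \medskip
    {\large A Short Proof of the G\"o\"os--Hirvonen--Suomela Theorem}

    \bigskip
    Claude. Autonomous unpublished manuscript
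\end{center}

\bigskip
\noindent\textbf{Abstract.}
G\"o\"os, Hirvonen, and Suomela proved that unique identifiers do not help
deterministic constant-time distributed algorithms to approximate \emph{simple
\PO-checkable graph problems}: any ratio achieved with identifiers from a
superlinear range is also achieved with only a port numbering and an
orientation. Their theorem covers bounded-degree graph families that are closed
under lifts, as well as bounded-degree families of connected graphs that
exclude trees and are closed under connected lifts. Its proof rests on ordered
Cayley graphs of large girth, built from iterated semi-direct products.

We give a short proof of the whole theorem that uses no group theory. The idea
is to weaken the uniqueness of the identifiers gradually. Using a cyclic lift
with exponential edge weights, we turn an order-invariant algorithm that needs
distinct labels up to distance $g+1$ into one that needs distinct labels only
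up to distance $g$. At $g=0$ the algorithm is anonymous. The only external
result that we use is Ramsey's theorem.

\section{Introduction}

This paper compares three kinds of symmetry-breaking information that may be
given to a deterministic distributed algorithm.
\begin{itemize}[leftmargin=4em]
    \item[(\ID)] \emph{Identifiers.} The nodes of an $n$-node network hold
    distinct numbers from $\{1,2,\dotsc,s(n)\}$. As in~\cite{ghs13}, we assume
    throughout that $s(n)=\omega(n)$.
    \item[(\OI)] \emph{Order.} The nodes hold distinct numbers, but the
    algorithm may only compare them.
    \item[(\PO)] \emph{Ports and orientation.} The nodes are anonymous. Each of
    them numbers its own incident edges, and every edge has a direction.
\end{itemize}

\subsection{Local Algorithms}

An algorithm is \emph{local} if it stops after a number of communication rounds
that does not depend on $n$. Naor and Stockmeyer~\cite{ns95} used Ramsey's
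theorem to show that local algorithms solve the same locally checkable
labelling problems in \ID{} and in \OI. For optimisation problems, Czygrinow et
al.~\cite{chw08} and Lenzen and Wattenhofer~\cite{lw08} showed that identifiers
do not help a local algorithm to find a large independent set in a cycle.

\subsection{Local Approximation}

G\"o\"os, Hirvonen, and Suomela~\cite{ghs13} found the general principle: for a
wide class of problems and graph families, the best local approximation ratio
is the same in all three models. For instance, this carries the tight \PO{}
lower bound for edge dominating sets~\cite{suomela10} over to \ID.

The hard part is to pass from \OI{} to \PO. We know of two earlier treatments
of this step.
\begin{enumerate}[label=(\roman*)]
    \item The original proof~\cite{ghs13} constructs finite ordered graphs of
    large girth in which almost all nodes have the same ordered neighbourhood.
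    It uses three families of iterated semi-direct products. One supplies the
    girth, through a theorem of Gamburd et al.~\cite{gamburd09} or an explicit
    recursive choice of generators. Another supplies a left-invariant order,
    and the third combines the two. A graph product then transfers these
    properties to a lift of the input.
    \item The same authors later gave a much simpler simulation, based on an
    ordering of an infinite tree~\cite[\S5.3]{ghs17}. As they point out, it
    preserves feasibility but gives no approximation guarantee.
\end{enumerate}

\subsection{Main Result}

In a \emph{simple graph problem} the feasible solutions are sets of nodes or
sets of edges, and we look for a smallest or a largest one. The problem is
\emph{\PO-checkable} if it has a \emph{verifier}: a local \PO-algorithm that
reads a proposed solution and accepts at every node exactly when the solution
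is feasible.

An \emph{$N$-lift} $\Hr$ of a graph $\Gr$ is obtained by replacing each node
with $N$ copies, and each edge with a perfect matching between the copies of
its endpoints. Port numbers and directions are inherited. We write
$\varphi\colon V(\Hr)\to V(\Gr)$ for the map that takes a copy to its original.

Our contribution is a new proof of the following result.

\begin{thm}[{Main Theorem of \cite{ghs13}}]\label{thm:main}
Let $\Ff$ be a family of graphs of bounded degree that satisfies one of these
conditions:
\begin{itemize}
    \item General version: all lifts of members of $\Ff$ belong to $\Ff$.
    \item Connected version: the members of $\Ff$ are connected, none of them
    is a tree, and all their connected lifts belong to $\Ff$.
\end{itemize}
Suppose that a local \ID-algorithm $\Alg$ finds an $\alpha$-approximation of a
simple \PO-checkable graph problem on $\Ff$. Then so does some local
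\PO-algorithm.
\end{thm}

\subsection{Overview}

We allow node labels to repeat. Informally, a labelling is \emph{$g$-proper} if
no label repeats within $g$ steps. Let $r-1$ be the running time of $\Alg$.
\begin{enumerate}
    \item Section~\ref{ssec:errors}: An output that is not an
    $\alpha$-approximation cannot be repaired in a lift by changing it at a tiny
    fraction of the nodes.
    \item Section~\ref{ssec:refine}: A graph with a $g$-proper labelling, where
    $g<2r$, has a cyclic lift with a $(g+1)$-proper labelling. Around almost
    every node, the order of the new labels can be computed from the order of
    the old ones.
    \item Section~\ref{ssec:oi}: An \OI-algorithm that is given $g$-proper
    labels can therefore act as if it had $(g+1)$-proper labels. In $2r$ such
    steps we get from $2r$-proper labels to no labels at all.
    \item Section~\ref{ssec:id}: Ramsey's theorem turns $\Alg$ into an
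    \OI-algorithm for $2r$-proper labels.
\end{enumerate}
Step (b) takes the place of the group-theoretic construction, the girth
theorem, and the graph product in~\cite{ghs13}. It consists of one formula for
edge weights and the observation that a short signed sum of such weights is
dominated by its largest uncancelled term. The homogeneous graphs
of~\cite{ghs13} are not needed, but we recover them as a by-product in
Section~\ref{sec:homog}.

\subsection{Discussion}

To our knowledge, steps (b) and (c) are new. Steps (a) and (d) are compact
versions of arguments in~\cite[\S4]{ghs13}. In particular, we take from there
the ideas of finding Ramsey sets in many disjoint intervals and of connecting
copies of a graph along a single edge. The Ramsey technique comes
from~\cite{ns95}, and its block-by-block use for approximation
from~\cite{chw08}. Lifts and views are standard tools for anonymous
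networks~\cite{angluin80,yk96}; our description of views by words
follows~\cite{ghs13}.

The new steps also have classical relatives. Cyclic lifts are a special case of
the voltage graphs of Gross~\cite{gross74}, and it is well known that such
lifts can increase girth; see, e.g., \cite{ej11,fis15}. Building an order from
successive maps to the integers is familiar from the theorem of Burns and
Hale~\cite{bh72}, and our successive lifts play the role that the abelian
factors of a soluble group play in~\cite{ghs13}. What we add is to let the
current labels choose the next weights. A single operation then both separates
equal labels and keeps their order predictable.

\section{Three Models as Functions of Views}\label{sec:models}

Fix the problem, $\Ff$, $\alpha$, and $\Alg$ as in Theorem~\ref{thm:main}. Let
$\Delta\ge1$ bound the degrees, and let $r-1\ge0$ be the running time of
$\Alg$. Graphs are finite and simple. In all three models they come with an
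arbitrary port numbering and orientation; this can only help $\Alg$.

\subsection{Walks and Views}

The \emph{colour} of a directed edge is the pair of port numbers at its tail
and its head. We number the colours $1,2,\dotsc,k$, where $k=\Delta^2$. A node
has at most one outgoing and at most one incoming edge of each colour. A walk
from a node $v$ is therefore described by a word $w$, in which the letter
$\ell$ means a forward step along an edge of colour $\ell$, and $\ell^{-1}$
means a backward step. We write $vw$ for the node where the walk ends. The walk
is non-backtracking exactly when $w$ is \emph{reduced}, that is, no letter
stands next to its inverse.

Let $T$ be the finite set of reduced words of length at most $r$, and let
$W_v\subseteq T$ consist of those that describe a walk from $v$. A
\emph{labelling} of $\Gr$ is any function $h\colon V(\Gr)\to\N=\{0,1,\dotsc\}$.
The \emph{view} of $v$ is the function
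\[
    h_v\colon W_v\to\N, \qquad h_v(w)=h(vw).
\]
The \emph{type} $[f]$ of an integer-valued function $f$ on a subset of $T$
records the domain of $f$ and the pairs $(w,w')$ with $f(w)\le f(w')$. There
are finitely many types.

\subsection{Algorithms}

Local outputs come from a finite set $\Omega$. For sets of nodes we use
$\Omega=\{0,1\}$. For sets of edges we use $\Omega=\{0,1\}^\Delta$, with one
bit per port.
\begin{itemize}[leftmargin=4em]
    \item[(\ID)] If $h$ assigns unique identifiers, then $h_v$ determines the
    whole radius-$(r-1)$ neighbourhood of $v$. We can thus regard $\Alg$ as a
    function from views to $\Omega$, defined arbitrarily on views that it never
    meets.
    \item[(\OI)] By an \emph{\OI-algorithm} we mean a function $\Blg$ from
    types to $\Omega$. There are finitely many of them. We can run $\Blg$ with
    any labelling $h$, even one with ties: its output $\Blg(\Gr,h)$ is the
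    function $v\mapsto\Blg([h_v])$.
    \item[(\PO)] An anonymous node $v$ can learn $W_v$ in $r$ rounds. Hence
    every function of $W_v$ is computed by a local \PO-algorithm.
\end{itemize}

\subsection{Solutions}

The size $|Y|$ of an output $Y\colon V(\Gr)\to\Omega$ is its number of
$1$-bits, divided by two in the case of edge sets. In that case we also let the
verifier check that the two ends of each edge agree and that unused ports
carry~$0$. Thus $Y$ is \emph{feasible} if the verifier accepts it at every
node. (On graphs outside $\Ff$ we take this as the definition.) It is an
\emph{$\alpha$-approximation} if it is feasible and every feasible $X$
satisfies $|Y|\le\alpha|X|$ for minimisation, or $|Y|\ge|X|/\alpha$ for
maximisation.

In an $N$-lift, the output $Y\circ\varphi$ has size $N|Y|$. The verifier is
anonymous, so its verdict on $Y\circ\varphi$ at a node $u$ equals its verdict
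on $Y$ at $\varphi(u)$.

\section{Lifts}

\subsection{Errors Persist in Lifts}\label{ssec:errors}

\begin{lemma}\label{lem:errors}
Suppose that $Y$ is not an $\alpha$-approximation on $\Gr$. Then there is an
$\epsilon>0$ such that, for all $N$, every $\alpha$-approximation $Z$ on an
$N$-lift of $\Gr$ differs from $Y\circ\varphi$ at more than $\epsilon N$ nodes.
\end{lemma}
\begin{proof}
If $Y$ is infeasible, then at least $N$ nodes reject $Y\circ\varphi$. A change
of one local output affects at most $D$ verdicts, where $D$ depends only on
$\Delta$ and the verifier. Hence at least $N/D$ changes are needed to
reach~$Z$.

If $Y$ is feasible, there is a feasible $X$ with $\delta=|Y|-\alpha|X|>0$ for
minimisation, or with $\delta=|X|/\alpha-|Y|>0$ for maximisation. Comparing $Z$
with the feasible output $X\circ\varphi$ gives $|Z|\le N|Y|-\delta N$ or
$|Z|\ge N|Y|+\delta N$, respectively. Hence at least $\delta N/\Delta$ changes
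are needed.
\end{proof}

\subsection{Cyclic Lifts}

Give each edge $e$ of $\Gr$ a weight $c(e)\in\N$. The \emph{cyclic lift}
$\Gr(c,N)$ is the $N$-lift with nodes $V(\Gr)\times\{0,1,\dotsc,N-1\}$ in which
each directed edge $e=(u,v)$ gives the edges
\[
    (u,x)\longrightarrow\bigl(v,\ (x+c(e))\bmod N\bigr), \qquad 0\le x<N.
\]
We call $V(\Gr)\times\{x\}$ \emph{layer $x$}. Let $c(v,w)$ be the sum of the
weights along the walk $w$ from $v$, where backward steps count negatively. The
same words describe walks from $v$ and from $(v,x)$, and
\begin{equation}\label{eq:walk}
    (v,x)\,w=\bigl(vw,\ (x+c(v,w))\bmod N\bigr).
\end{equation}

\subsection{Refining a Labelling}\label{ssec:refine}

\begin{definition}
A labelling is \emph{$g$-proper} if the two ends of every non-backtracking walk
of length $j$, $1\le j\le g$, have different labels.
\end{definition}

Every labelling is $0$-proper. If $h$ is $2r$-proper, then every view $h_v$ is
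injective: for distinct $w,w'\in W_v$, reducing the word $w^{-1}w'$ gives a
non-backtracking walk from $vw$ to $vw'$ of length between $1$ and $2r$.

The next lemma is the core of the proof.

\begin{lemma}\label{lem:refine}
There is a map $\sigma$ from types to types, depending only on $k$ and $r$,
with the following property. Let $h$ be a $g$-proper labelling of $\Gr$, where
$0\le g<2r$, and let $\epsilon>0$. Then for some $N$ there is an $N$-lift $\Hr$
of $\Gr$ with a $(g+1)$-proper labelling $h'$ such that
\[
    [h'_u]=\sigma\bigl([h_{\varphi(u)}]\bigr)
\]
for all but at most $\epsilon N$ nodes $u$ of $\Hr$.
\end{lemma}
\begin{proof}
Give an edge $e$ with tail $z$ and colour $\ell$ the weight
\[
    c(e)=(2r)^{k\,h(z)+\ell}.
\]
Since $1\le\ell\le k$, weights compare in the same way as the pairs
$(h(z),\ell)$ do lexicographically. Let $C\ge1$ bound the weights, take
$N>2rC$, and label each node of the cyclic lift by its layer:
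\[
    \Hr=\Gr(c,N), \qquad h'(v,x)=x.
\]
We use one property of the weights.
\begin{itemize}
    \item[$(*)$] In a signed sum of at most $2r$ weights, cancel opposite terms
    in pairs for as long as possible. If any term remains, the sum is non-zero
    and has the sign of a remaining term of largest weight.
\end{itemize}
Indeed, the remaining terms of the largest weight $(2r)^i$ all have the same
sign, and the smaller weights add up to at most $(2r-1)(2r)^{i-1}$.

\medskip\noindent\emph{The old type determines the new type.}
For $w,w'\in W_v$, the difference $c(v,w)-c(v,w')$ is a signed sum of at most
$2r$ weights. The signs and colours of its terms can be read from $w$ and $w'$.
The tail labels are values of $h_v$ at prefixes of $w$ and $w'$, so $[h_v]$
tells us how any two of these weights compare. By $(*)$, it also tells us
whether the difference is positive, negative, or zero. Hence the type of the
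function $w\mapsto c(v,w)$ on $W_v$ depends on nothing but $[h_v]$. Call it
$\sigma([h_v])$, and define $\sigma$ arbitrarily on types that no view has.

If $rC\le x<N-rC$, then \eqref{eq:walk} shows that the view of $(v,x)$ is
$w\mapsto x+c(v,w)$, which has type $\sigma([h_v])$. This leaves
$2rC\,|V(\Gr)|$ nodes, which is at most $\epsilon N$ once $N$ is large.

\medskip\noindent\emph{The new labelling is $(g+1)$-proper.}
Let $v_0,v_1,\dotsc,v_j$ be a non-backtracking walk in $\Gr$ with word $w$,
where $1\le j\le g+1$. We have $|c(v_0,w)|\le 2rC<N$, so by \eqref{eq:walk} we
only need $c(v_0,w)\ne0$. By $(*)$, it is enough to find a step whose weight is
shared by no other step.

If all steps have different weights, we are done. Consider any two steps of
equal weight. They have the same colour $\ell$ and the same tail label. Their
tails cannot be at the same position of the walk, for then $w$ would contain
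$\ell^{-1}\ell$. As $h$ is $g$-proper, the only two positions that can share a
label are $0$ and $j$. So the two steps are the first and the last, and
$w=\ell\dotsm\ell^{-1}$. Since $w$ is reduced, there is a step between them,
and that step shares its weight with no other.
\end{proof}

\section{Proof of Main Theorem}

We prove the general and the connected version together. Call an \OI-algorithm
$\Blg$ \emph{$g$-good} if $\Blg(\Gr,h)$ is an $\alpha$-approximation for every
$\Gr\in\Ff$ and every $g$-proper labelling $h$ of $\Gr$.
Theorem~\ref{thm:main} follows from the two propositions below.

\subsection{From \OI-Algorithms to \PO-Algorithms}\label{ssec:oi}

\begin{prop}\label{prop:oi}
If there is a $2r$-good \OI-algorithm, then a local \PO-algorithm finds an
$\alpha$-approximation on $\Ff$.
\end{prop}
\begin{proof}
Let $0\le g<2r$, and suppose that $\Blg$ is $(g+1)$-good. We claim that
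$\Blg\circ\sigma$ is $g$-good.

Let $h$ be a $g$-proper labelling of $\Gr\in\Ff$, and put
$Y=(\Blg\circ\sigma)(\Gr,h)$. Given $\epsilon>0$, take $\Hr$ and $h'$ from
Lemma~\ref{lem:refine}. Then $Z=\Blg(\Hr,h')$ is an $\alpha$-approximation on
$\Hr$. In the general version this holds because $\Hr\in\Ff$. In the connected
version each component of $\Hr$ is a connected lift of $\Gr$ and so lies in
$\Ff$; this suffices, as feasibility is checked componentwise and sizes add up.
By Lemma~\ref{lem:refine}, $Z$ differs from $Y\circ\varphi$ at no more than
$\epsilon N$ nodes. Since $\epsilon$ was arbitrary, Lemma~\ref{lem:errors}
shows that $Y$ is an $\alpha$-approximation, as claimed.

Consequently, if $\Blg$ is $2r$-good, then $\Blg\circ\sigma^{2r}$ is $0$-good.
Run this algorithm with the all-zero labelling. The output at $v$ then depends
only on $W_v$, so we have a local \PO-algorithm.
\end{proof}

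\subsection{From \ID-Algorithms to \OI-Algorithms}\label{ssec:id}

We use Ramsey's theorem~\cite{grs80} in the following form, obtained by
applying the usual statement once for each subset size. For all $t$, $q$, and
$a$ there is an $R$ such that, whenever the subsets of size at most $t$ of an
$R$-element set are divided into $q$ classes, there is an $a$-element subset
$J$ within which the class of such a subset depends only on its size.

Say that $\Alg$ \emph{acts as} the \OI-algorithm $\Blg$ on $J\subseteq\N$ if
$\Alg(f)=\Blg([f])$ for all views $f$ with values in $J$. A view is determined
by its type and its set of values. We can therefore classify each set
$S\subseteq\N$ of size at most $|T|$ by the partial function
$[f]\mapsto\Alg(f)$, where $f$ ranges over the views whose set of values is
exactly $S$. There are finitely many classes, and views of the same type have
equally many values. Hence Ramsey's theorem gives:
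\begin{itemize}
    \item[$(**)$] For every $a$ there is an $R(a)$ such that any $R(a)$ natural
    numbers include $a$ numbers on which $\Alg$ acts as some \OI-algorithm.
\end{itemize}

\begin{prop}\label{prop:id}
Under the assumptions of Theorem~\ref{thm:main}, some \OI-algorithm is
$2r$-good.
\end{prop}
\begin{proof}
Suppose not, and let $K$ be the number of \OI-algorithms. For each of them fix
a counterexample: a graph in $\Ff$ with a $2r$-proper labelling on which the
output is not an $\alpha$-approximation. Choose $p$ and $\epsilon>0$ so that
all $K$ counterexamples have at most $p$ nodes and satisfy
Lemma~\ref{lem:errors} with this $\epsilon$. Take an integer
$b\ge 2rp/\epsilon$ and put $R=R(pb)$. As $s(n)=\omega(n)$, there is an
$m\ge1$ with $s(n)\ge KRn$ for all $n\ge m$.

Cut $\{1,2,\dotsc,KRm\}$ into $Km$ intervals of length $R$, and apply $(**)$ to
each. By the pigeonhole principle we obtain disjoint sets $J_1,\dotsc,J_m$ of
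size $pb$ on which $\Alg$ acts as one and the same \OI-algorithm $\Blg$. Let
$(\Gr,h)$ be the counterexample for $\Blg$.

\medskip\noindent\emph{The lift.}
Let $\Hr=\Gr(c,mb)$ with the following weights. In the general version all
weights are $0$. In the connected version $\Gr$ has a cycle; give one edge $e$
of the cycle weight $1$, and all other edges of $\Gr$ weight $0$. Then every
layer contains a copy of the connected graph $\Gr-e$, and the copies of $e$
join consecutive layers, so $\Hr$ is connected. In both versions $\Hr\in\Ff$.

\medskip\noindent\emph{The identifiers.}
Divide $\Hr$ into $m$ blocks of $b$ consecutive layers. Sort the nodes $(v,x)$
of the $i$th block by $h(v)$, breaking ties arbitrarily, and give them
increasing identifiers from $J_i$. All identifiers are distinct and at most
$KRm\le s(|V(\Hr)|)$. Hence $\Alg$ outputs an $\alpha$-approximation $Z$
on~$\Hr$.

\medskip\noindent\emph{The contradiction.}
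Suppose that $(v,x)$ is in the $i$th block, but not in its first $r$ or last
$r$ layers. Walks of length at most $r$ from $(v,x)$ stay in the block, so the
identifiers in its view come from $J_i$. Since $h_v$ is injective, this view
has type $[h_v]$, and therefore $Z(v,x)=\Blg([h_v])$. Thus $Z$ differs from
$\Blg(\Gr,h)\circ\varphi$ at no more than $2rpm\le\epsilon mb$ nodes of an
$mb$-lift of $\Gr$. This contradicts the choice of $\epsilon$.
\end{proof}

The proof of Theorem~\ref{thm:main} is now complete.

\section{Homogeneous Graphs as a By-Product}\label{sec:homog}

Although we did not need it above, the main technical tool of~\cite{ghs13} also
follows from Lemma~\ref{lem:refine}.

\begin{thm}[{\cite[Theorem~3]{ghs13}}]
For all $k,\rho\ge1$ there is a rooted, ordered, $k$-edge-coloured directed
tree $\tau^*$ with the following property. For every $\epsilon>0$, some finite
connected $2k$-regular $k$-edge-coloured digraph of girth larger than $2\rho+1$
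has a linear order in which at least a $1-\epsilon$ fraction of the nodes have
a radius-$\rho$ neighbourhood isomorphic to $\tau^*$.
\end{thm}
\begin{proof}
The proof of Lemma~\ref{lem:refine} applies to any colouring of the edges with
$1,\dotsc,k$ in which each node has at most one outgoing and one incoming edge
of each colour. Put $r=\rho+1$. Start with the integers modulo $2k+1$, with an
edge of colour $\ell$ from $x$ to $x+\ell$ for all $x$ and all $1\le\ell\le k$.
Under the all-zero labelling, every view has the same type $\theta$.

Apply Lemma~\ref{lem:refine} for $g=0,1,\dotsc,2r-1$, each time with error
$\epsilon/(2r)$. Each application increases the fraction of exceptional nodes
by at most $\epsilon/(2r)$. In the final graph, at least a $1-\epsilon$
fraction of the views have type $\sigma^{2r}(\theta)$; by averaging, the same
is true in one of its components. The final labelling is $2r$-proper, so the
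girth exceeds $2r$ and all views are injective. Order the nodes of the
component by their labels, breaking ties arbitrarily. Then the type
$\sigma^{2r}(\theta)$, which does not depend on $\epsilon$, determines an
ordered radius-$\rho$ neighbourhood $\tau^*$ as required.
\end{proof}

\end{document}
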